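# The Many-User Price of FCFS for Peak Age of Information in Lossless Mobile Edge Computing with Identical Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much scheduling can improve the multi-user mobile edge computing (MEC) system of Tang, Sun, Yang, and Zhou when there are many users. In that system, packets cross a shared edge server, a shared downlink, and the local server of their user, all in first-come-first-served (FCFS) order. We assume $N$ identical users, Poisson generation, independent exponential service times, and a common static offloading ratio. The base station (BS) may use any causal scheduler that drops no packet and preserves each user's packet order. Under FCFS, the average peak age of information (PAoI) contains the *sum* of the BS delay and the mean local waiting time. We prove that replacing this sum by a *maximum* gives a lower bound for every scheduler, up to the factor $1-1/(2\sqrt N)$. We then construct a scheduler, using one idle bit per user, that approaches this bound as $N\to\infty$ with the normalized PAoI bounded. Consequently, the worst-case ratio between the best FCFS PAoI and the best achievable PAoI converges to $1.5759\ldots$. The same constant is sharp for the average age in the joint many-user and heavy-traffic limit. Without feedback, the PAoI ratio is at most $3/2$ for every $N$.

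## I. Introduction

Real-time applications depend on the freshness of the status available at a receiver. Two standard measures of freshness are the age of information (AoI) [2] and the peak AoI (PAoI) [3]. When users share a resource, both can depend on the order of service. For example, [4] optimized the PAoI of a multi-class queue, and [5] derived an AoI lower bound and scheduling policies for a base station (BS) with stochastic arrivals.

In mobile edge computing (MEC), a packet is useful only after it has been processed. Local, remote, and partial computing were compared for one user in [6]. The authors of [7] optimized scheduling and sampling for the PAoI of an uplink in which controllable sources feed one edge server. The closest work to ours is [1], which studied a downlink where each packet is partly computed at the BS, transmitted, and finished at its user equipment (UE). With all queues served first-come-first-served (FCFS), [1] obtained the average PAoI and, for identical UEs, the offloading ratio that minimizes it.

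Unlike the models in [4], [5], and [7], this downlink has private queues *behind* the shared ones. The BS may therefore serve a packet that will only wait at a busy UE while another UE is idle. This raises a question that [1] leaves open: how far below its optimized FCFS value can the PAoI be pushed by reordering the packets of different UEs?

In this paper, we answer this question for many identical UEs. We keep the stochastic model of [1] and allow all causal, lossless schedulers that preserve each UE's order. Our contributions are as follows:

- We derive closed-form lower bounds on the average PAoI and AoI. They hold for every number of UEs and all stable rates.
- We construct a non-preemptive scheduler that approaches the PAoI bound as $N\to\infty$, provided that the FCFS PAoI stays bounded relative to the mean generation interval. In the limit, it reduces the average AoI and the average PAoI by the same amount.
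- We prove that the worst-case PAoI price of FCFS, with the offloading ratio optimized on both sides, tends to $1.5759\ldots$. Without UE feedback, the price never exceeds $3/2$.

Several of our tools come from queueing theory. Giving priority to work that feeds a starving downstream server is a classical idea [8], as is bounding a network by its separate workloads [8], [9]. Our scaling resembles the nondegenerate slowdown regime used for parallel servers in [10]. We also use a quadratic drift relation, as in [11], and the principle that regular arrivals minimize delay [12]. To our knowledge, the exact many-user optimum and the sharp constant are new.

Section II describes the model. Section III gives the lower bound and the scheduler, and Section IV derives the price of FCFS. Section V evaluates the formulas, and Section VI concludes.

## II. System Model and Average AoI

The BS generates packets for each of $N$ UEs according to independent Poisson processes of rate $\lambda_h$. Each packet visits the edge server, the link, and the local server of its UE. For an offloading ratio $p\in[0,1]$, the three service times are independent and exponential with rates
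$$\mu_B'=\mu_B/p,\qquad \mu_D,\qquad \mu_h'=\mu_h/(1-p).$$
The edge stage is absent when $p=0$, and the local stage is absent when $p=1$. We call $p$ *stable* if $N\lambda_h<\min\{\mu_B',\mu_D\}$ and $\rho=\lambda_h/\mu_h'<1$. A packet is *at the BS* until its transmission ends, and it is *completed* when it leaves the last stage.

### A. Scheduling Schemes

We give each server an independent Poisson clock with its service rate. At each tick, the packet in service, if any, finishes that stage. The local servers are FCFS.

A *scheduler* selects the packets served by the edge server and the link. It may use the whole past of the system, including instantaneous UE feedback, and it may randomize, idle, and preempt. It may not use future information, drop packets, or reorder the packets of one UE. A scheduler has *no feedback* if its decisions use only the generation processes, the two BS clocks, and its own randomness.

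### B. Average AoI and PAoI

The system starts empty. To fix the initial ages, we extend the generation processes to negative times and regard those packets as completed. Let $\Delta_n(t)$ be the time since the generation of the latest completed packet of UE $n$. Let $T_j$ be the time from the generation of packet $j$ to its completion. We define
$$\Delta=\limsup_{t\to\infty}\frac1{Nt}\sum_{n}\int_0^t\mathbb E[\Delta_n(s)]\,ds,\qquad 
\Omega=\frac1{\lambda_h}+\limsup_{t\to\infty}\frac{\mathbb E\big[\sum_{j\text{ generated in }(0,t]}T_j\big]}{N\lambda_h t}.$$
In steady state, these are the average AoI and PAoI of [1]. The subscript $F$ denotes FCFS.

Fix a stable $p$. Let $X$ be the sum of two independent exponential variables with means $\tau_B$ and $\tau_D$, and let $w$ be the mean local waiting time under FCFS:
$$\tau_B=\frac1{\mu_B'-N\lambda_h},\qquad \tau_D=\frac1{\mu_D-N\lambda_h},\qquad w=\frac{\rho}{\mu_h'-\lambda_h}.$$
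Thus $X$ is distributed as the FCFS delay at the BS. The PAoI formula in [1, Theorem 1] reads
$$\Omega_F=\frac1{\lambda_h}+\frac1{\mu_h'}+\mathbb E[X+w].\tag{1}$$
We do not use the average AoI formula of [1].

## III. Characterizing the Minimum Average PAoI

In this section, we show that the many-user counterpart of (1) under optimal scheduling is
$$\Psi=\frac1{\lambda_h}+\frac1{\mu_h'}+\mathbb E[\max\{X,w\}].\tag{2}$$
Here
$$\mathbb E[\max\{X,w\}]=w+\frac{\tau_B^2e^{-w/\tau_B}-\tau_D^2e^{-w/\tau_D}}{\tau_B-\tau_D},$$
interpreted by continuity when $\tau_B=\tau_D$ or $\tau_B=0$.

**Theorem 1.** *For every $N$ and every stable $p$, every scheduler satisfies*
$$\Omega\ge\Omega_{low}:=\Big(1-\frac1{2\sqrt N}\Big)\Psi,\qquad \Delta\ge\Omega_{low}-\sqrt{2\Omega_{low}/\lambda_h}.$$

*Proof:* See Appendix A. ∎

To approach this bound, we define the *windowed idle-first scheduler* with window $K\ge1$.

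1. A packet becomes *admitted* once it is among the $K$ oldest packets at the BS.
2. An admitted packet at the BS is *urgent* if all earlier packets of its UE are completed.
3. Whenever the edge server or the link is free, it starts the oldest urgent packet in its queue. If there is none, it starts the oldest packet in its queue. Service is never interrupted.

The BS only needs to know which local servers are idle. The case $K=1$ is FCFS. We write $\Omega_K$ and $\Delta_K$ for the resulting averages.

**Theorem 2.** *Consider stable systems with $N\to\infty$, $\lambda_h$ fixed, $\rho\to\rho_0\in(0,1)$, and $\mathbb E[X]$ bounded. Fix $\alpha\in[0,1)$ and let $K=1+\lfloor\alpha N\lambda_hw\rfloor$. Then*
$$\Omega_K=\Omega_F-\mathbb E[\min\{X,\alpha w\}]+o(1),\qquad \Delta_K=\Delta_F-\mathbb E[\min\{X,\alpha w\}]+o(1).$$

*Proof:* See Appendix B. ∎

The scheduler does not shorten the BS queues at all. It fills them with packets that would otherwise be waiting at their UEs, so that the two delays overlap. Since $\Psi=\Omega_F-\mathbb E[\min\{X,w\}]$, the two theorems match.

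**Corollary 1.** *For each constant $c$, the infimum of $\Omega/\Psi$ over all schedulers tends to $1$ as $N\to\infty$, uniformly over all rates and stable $p$ with $\lambda_h\Omega_F\le c$.*

*Proof:* Theorem 1 gives the lower bound. For the upper bound, rescale time so that $\lambda_h=1$. Any sequence of such systems has bounded $\mathbb E[X]$ and a subsequence with $\rho\to\rho_0<1$. If $\rho_0=0$, then $\Omega_F-\Psi\le w\to0$. Otherwise, apply Theorem 2 and let $\alpha\uparrow1$. ∎

## IV. Limits of AoI Performance Optimization

We now compare the optimized system of [1] with the joint optimum over offloading ratios and schedulers. Define
$$R_\Omega=\frac{\inf_p\Omega_F}{\inf_{p,\ \text{scheduler}}\Omega},\qquad R_\Delta=\frac{\inf_p\Delta_F}{\inf_{p,\ \text{scheduler}}\Delta},$$
where $p$ ranges over the stable ratios. Let $R_N$ be the supremum of $R_\Omega$ over all $(\lambda_h,\mu_B,\mu_D,\mu_h)$ that admit a stable ratio. Finally, let
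$$\kappa=\max_{u\ge0}\Big(\frac{u}{2+u}+e^{-u}\Big)^{-1}=1.5759\ldots.\tag{3}$$
The maximum is attained at the positive root $u_*\approx2.156$ of $2e^u=(2+u)^2$.

**Theorem 3.** *For every $N$,*
$$R_N\le\min\Big\{2,\ \frac{\kappa}{1-1/(2\sqrt N)}\Big\},\qquad\text{and}\qquad\lim_{N\to\infty}R_N=\kappa.$$
*Moreover, $\limsup R_\Delta\le\kappa$ along every sequence of systems with $N\to\infty$ and $\lambda_h\inf_p\Omega_F\to\infty$, and $R_\Delta\to\kappa$ along some such sequence.*

*Proof:* See Appendix C. ∎

From Theorem 3, the largest fraction of the optimized PAoI of [1] that scheduling can remove tends to $1-1/\kappa\approx36.5\%$. The next result shows that reaching this fraction requires feedback.

**Theorem 4.** *For every $N$ and every stable $p$, every scheduler with no feedback satisfies $\Omega\ge\frac23\Omega_F$.*

*Proof:* See Appendix D. ∎

## V. Numerical Results

The table evaluates (1) and (2) for $\lambda_h=1$ and $\tau_B=\tau_D=w/2$. The entries are values of the formulas, not simulation results.

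| $\rho$ | $w$ | FCFS, $\Omega_F$ | Many-user optimum, $\Psi$ | Ratio |
|---|---|---|---|---|
| 0.5 | 0.5 | 2.50 | 2.14 | 1.17 |
| 0.8 | 3.2 | 8.20 | 5.87 | 1.40 |
| 0.9 | 8.1 | 18.10 | 12.19 | 1.48 |
| 0.99 | 98.01 | 198.01 | 126.53 | 1.56 |

We observe a substantial gain already at moderate local loads. However, the gain $\mathbb E[\min\{X,w\}]$ is small if either delay is small. With many UEs, it is therefore significant only when a shared server is close to saturation.

## VI. Conclusion

For the MEC system of [1] with many identical UEs and bounded normalized PAoI, optimal lossless scheduling replaces the sum in (1) by the maximum in (2). The worst-case PAoI price of FCFS tends to $1.5759\ldots$. We have not determined $R_N$ at finite $N\ge2$, the minimum average AoI at moderate loads, or whether the bound $3/2$ without feedback can be lowered.

## Appendix A: Proof for Theorem 1

In all appendices, we rescale time so that $\lambda_h=1$, and we write $\nu=\mu_h'=1/\rho$. Then $w=\rho^2/(1-\rho)$ and $1+\rho+w=1/(1-\rho)$.

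Let $Q_n$ and $L_n$ count the packets of UE $n$ at the BS and at its local stage, respectively. Define
$$Z_n=Q_n+L_n,\qquad Z=\sum_nZ_n,\qquad M=\sum_nQ_n,\qquad B=\#\{n:L_n>0\}.$$
Let $C_n$ be the local clock of UE $n$.

We use the following classical facts [13, Ch. 2]. In a stationary stable tandem of exponential queues with Poisson input, the queue lengths at a fixed time are independent and geometric, and the output of each queue is Poisson. A geometric variable is a Poisson variable with an exponentially distributed mean. Hence the stationary FCFS backlog at the BS is distributed as a Poisson variable with random mean $NX$.

**The PAoI bound.** Let $\bar Z=\limsup_t t^{-1}\int_0^t\mathbb E[Z(s)]\,ds$. The total system time of the packets generated by time $t$ is at least $\int_0^tZ(s)\,ds$, so $\Omega\ge1+\bar Z/N$.

To bound $\bar Z$ from below, we may assume that it is finite. Then $\mathbb E[Z(t_i)]$ is bounded along some sequence $t_i\to\infty$. Counting completions gives
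$$\int_0^t\mathbb E[B(s)]\,ds=\rho\,\big(Nt-\mathbb E[Z(t)]\big),$$
so the time average of $\mathbb E[B]$ over $[0,t_i]$ tends to $\rho N$.

Let $M^0$ be the BS backlog under FCFS with the same arrivals and clocks. By induction over events, no scheduler finishes more edge services or more transmissions than FCFS. Hence $M\ge M^0$.

Let $Z_n^0$ be the M/M/1 queue fed directly by the generation process of UE $n$ and served by $C_n$, with $Z_n^0=0$ if $p=1$. Since $Z_n$ decreases only at ticks of $C_n$, we have $Z_n\ge Z_n^0$. With $H=\sum_n(Z_n^0-1)^+$, it follows that
$$Z-B\ge\max\{M^0,H\}\ge\max\{M^0,Nw\}-(Nw-H)^+.\tag{4}$$

In steady state, conditioning on $X$ and applying Jensen's inequality gives
$$\mathbb E[\max\{M^0,Nw\}]\ge N\,\mathbb E[\max\{X,w\}].$$
The $N$ terms of $H$ are independent. Each has mean $w$ and variance at most $\operatorname{Var}(Z_n^0)=\rho/(1-\rho)^2$. Therefore
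$$\mathbb E[(Nw-H)^+]=\tfrac12\mathbb E|H-Nw|\le\frac{\sqrt N}{2(1-\rho)}\le\frac{\sqrt N}{2}\,\Psi.$$
Both $M^0(t)$ and $H(t)$ converge in law to their stationary versions. We average (4) over $[0,t_i]$, using Fatou's lemma for the first term and bounded convergence for the second. This gives $1+\bar Z/N\ge\Omega_{low}$.

Using the two entries of the first maximum in (4) separately, we also obtain
$$\Omega\ge1+\rho+\max\{\mathbb E[X],w\}.\tag{5}$$

**The AoI bound.** Let $\Gamma_k$ be the age at time $t$ of the $k$th most recent packet of UE $n$, with $\Gamma_0=0$. Its increments are independent unit exponentials, and $\Delta_n(t)=\Gamma_{Z_n(t)+1}$.

Kingman's inequality [14] states that a random walk with step mean $-\theta<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\theta)$. Applying it to $(1-\theta)k-\Gamma_k$ and to $\Gamma_k-(1+\theta)k$ gives, for $0<\theta\le1$,
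$$(1-\theta)\,\mathbb E[Z_n(t)+1]-\frac1{2\theta}\le\mathbb E[\Delta_n(t)]\le(1+\theta)\,\mathbb E[Z_n(t)+1]+\frac1{2\theta}.\tag{6}$$
No independence between $Z_n(t)$ and $\Gamma$ is needed. Thus $\Delta\ge(1-\theta)\Omega_{low}-1/(2\theta)$. Since $\Omega_{low}\ge1/2$, we may take $\theta=(2\Omega_{low})^{-1/2}$, which completes the proof. ∎

## Appendix B: Proof for Theorem 2

The main task is to show that only $o(N)$ packets are urgent. We start from a property of the service order.

**Lemma 1.** *A packet that is not urgent when its transmission starts is then the oldest packet at the BS.*

*Proof:* Urgency persists until transmission ends, so the packet was not urgent when the edge server started it. It was therefore the oldest packet at the edge, and every older packet had already left the edge. It is also the oldest packet at the link when its transmission starts. If $p=0$, this last observation suffices. ∎

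Consequently, only admitted packets are transmitted, and each UE's order is preserved.

Let $A$, $D_B$, and $D$ count generations, edge completions, and transmissions, with $D_B=A$ if $p=0$. The scheduler never idles, so these counts and $M$ are the same as under FCFS. They do not depend on the UE labels of the packets, which are independent and uniform, or on the local clocks.

Packets are admitted in generation order, and the number admitted is
$$\hat A=\min\{A,D+K\}.\tag{7}$$
Let $\hat A_n$ count the admissions of UE $n$, let $\hat Q_n$ count its admitted packets at the BS, and let $\hat Z_n=\hat Q_n+L_n$. Then
$$\sum_n\hat Q_n\le K,\qquad Z=(M-K)^++\sum_n\hat Z_n.\tag{8}$$

**Step 1: Stationarity and a drift bound.** Take as the state the local queue lengths together with the ordered list of BS packets, including their labels, stages, and service status. On the states reachable from the empty state, this is an irreducible Markov chain with bounded rates. Its generator maps $\sum_nZ_n^2$ to
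$$-2(\nu-1)Z+2\nu Y+N+\nu B,\qquad Y=\sum_nQ_n\mathbf 1\{L_n=0\}\le M.$$
Starting from the empty state, the expected time integral of this expression is nonnegative. Since $\mathbb E[M(t)]$ is bounded, we obtain $\bar Z<\infty$. Only finitely many states have a given value of $Z$, so the chain is positive recurrent with finite stationary mean $\mathbb E[Z]$.

The law at time $t$ is bounded by a constant multiple of the stationary law, so expectations converge. Using $\mathbb E[B]=\rho N$ and Little's law, we obtain
$$(1-\rho)\,\mathbb E[Z]\le\rho N+\mathbb E[Y],\qquad\Omega_K=1+\mathbb E[Z]/N.$$
From now on, we use the stationary process on the whole time axis.

The labels of the $(M-K)^+$ packets not yet admitted have influenced no decision. Given $M$ and the local queue lengths, they are still independent and uniform. With $\hat Y=\sum_n\hat Q_n\mathbf 1\{L_n=0\}$, this gives
$$(1-\rho)\,\mathbb E[Z]\le\rho N+\mathbb E[\hat Y]+\mathbb E\big[(M-K)^+(1-B/N)\big].\tag{9}$$

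**Step 2: The window cannot hold all waiting packets.** For $T>0$, define
$$V_n(t)=\max_{0\le s\le T}\big\{\hat A_n(t-s,t]-C_n(t-s,t]\big\}.$$
A packet can complete only after its admission, and only at a tick of its local clock. Hence at least $V_n(t)$ of the packets of UE $n$ admitted in $(t-T,t]$ are uncompleted at time $t$.

By (7), each increment of $\hat A$ lies between the corresponding increments of $A$ and $D$. Both of these are Poisson processes of rate $N$. Thus $\hat A(t-s,t]/N\to s$ in probability, uniformly for $s\le T$.

Number the admitted packets backward from time $t$. The positions of labels $1$ and $2$, divided by $N$, converge to two independent unit-rate Poisson processes. Hence $(V_1(t),V_2(t))$ converges in law to two independent copies of $V^T$, the length at time $T$ of an initially empty M/M/1 queue with rates $1$ and $1/\rho_0$. By exchangeability and Chebyshev's inequality, every bounded function $g$ satisfies
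$$\frac1N\sum_ng(V_n(t))\to\mathbb E[g(V^T)]\quad\text{in probability}.\tag{10}$$

As $T\to\infty$, $V^T$ increases in law to a geometric variable with mean $\rho_0/(1-\rho_0)$. In particular, $\mathbb E[(V^T-1)^+]$ increases to $w_0=\rho_0^2/(1-\rho_0)$, whereas $K/N\to\alpha w_0<w_0$. We can therefore fix $T$, $k$, and $\gamma>0$ such that the event
$$G_t=\Big\{\sum_n\min\{(V_n(t)-1)^+,k\}\ge K+\gamma N\Big\}$$
has probability tending to one. This event has two consequences.

(a) *On $G_t$, the number $J(t)$ of UEs with $L_n(t)\ge2$ is at least $\eta N$, where $\eta=\gamma/k$.* Indeed, a UE with $L_n\le1$ contributes at most $\hat Q_n$ to the sum. These UEs contribute at most $K$ in total, and each other UE contributes at most $k$.

(b) *On $G_t$, we have $\hat Q_n(t)\le\hat A_n(t-T,t]$ for all $n$.* Otherwise, some packet admitted by time $t-T$ is still at the BS. By Lemma 1, every packet admitted after $t-T$ and already transmitted was then urgent when its transmission started. At most one such packet per UE can be uncompleted. Hence $\sum_n(V_n(t)-1)^+\le K$, contradicting $G_t$.

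**Step 3: Few packets are urgent.** Let $B_0=B$. Let $B_1$ be $B_0$ plus the number of urgent packets at the link, and let $B_2$ be $B_1$ plus the number of urgent packets at the edge. Then $B_2=\#\{n:\hat Z_n>0\}$.

**Lemma 2.** *For $i=0,1,2$, we have $B_i(0)/N\to\rho_0$ in probability.*

*Proof:* Each $B_i$ changes by at most one at each point of $A$, $D_B$, $D$, or $\sum_nC_n$. After division by $N$, these four Poisson processes converge to linear functions, uniformly on bounded intervals. Hence $(B_0,B_1,B_2)/N$ is tight, and every subsequential limit $(b_0,b_1,b_2)$ has Lipschitz paths on $\mathbb R$ with $0\le b_0\le b_1\le b_2\le1$.

Since $\mathbb E[B]=\rho N$, we have $\mathbb E[b_0(t)]=\rho_0$. Since $B_2\ge\#\{n:V_n>0\}$, applying (10) with arbitrarily large $T$ gives $b_2\ge\rho_0$.

The processes $B_0$ and $B_1$ can decrease only when a local queue empties. Let $F$ count these events. Its intensity is $\nu(B_0-J)$, and its compensated martingale has variance $O(N)$ on bounded intervals. By stationarity, the expected time in a bounded interval during which $G_t$ fails tends to zero. Doob's inequality and (a) therefore give
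$$F(s,t]\le\nu\int_s^t\big(B_0(r)-\eta N\big)\,dr+o(N),$$
where the error is in probability and is uniform over $s,t$ in a bounded interval.

If $B_0<B_1$ throughout $[s,t]$, every transmission started in this interval is urgent and increases $B_0$ when it ends. Hence
$$B_0(t)-B_0(s)\ge D(s,t]-1-F(s,t].$$
Likewise, if $B_1<B_2$ throughout $[s,t]$, then
$$B_1(t)-B_1(s)\ge D_B(s,t]-1-F(s,t].$$
Passing to the limit, for $i=0,1$ we obtain
$$b_i'\ge\frac{\rho_0+\eta-b_0}{\rho_0}\quad\text{almost everywhere on the open set }\{b_i<b_{i+1}\}.\tag{11}$$

Wherever $b_1<\rho_0$, we have $b_1<b_2$ and $b_0<\rho_0$, so (11) gives $b_1'\ge\eta/\rho_0$. If $b_1(t)<\rho_0$ at some time, following the path backward would then make $b_1$ negative. Thus $b_1\ge\rho_0$ everywhere. The same argument now gives $b_0\ge\rho_0$.

Since $\mathbb E[b_0(t)]=\rho_0$ and the paths are continuous, $b_0\equiv\rho_0$ almost surely. By (11), the set $\{b_0<b_1\}$ must then be empty, so $b_1\equiv\rho_0$. Applying (11) once more gives $b_2\equiv\rho_0$. ∎

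**Step 4: The average PAoI.** Exactly $B_2-B_0$ terms of $\hat Y$ are nonzero. On $G_0$, (b) and the Cauchy–Schwarz inequality give
$$\hat Y(0)^2\le\big(B_2(0)-B_0(0)\big)\sum_n\hat A_n(-T,0]^2.$$
Given $\hat A(-T,0]$, each $\hat A_n(-T,0]$ is binomial with success probability $1/N$, so the last sum has expectation $O(N)$. By Lemma 2, $\hat Y/N\to0$ in probability. Since $\hat Y\le K=O(N)$, we obtain $\mathbb E[\hat Y]=o(N)$.

Next, $M/N$ is bounded in $L^2$ and $B/N\to\rho_0$. The last term of (9) therefore equals $(1-\rho)\mathbb E[(M-K)^+]+o(N)$. By (8), (9), and symmetry, $\limsup\mathbb E[\hat Z_1]\le\rho_0/(1-\rho_0)$. Conversely, $\hat Z_1\ge V_1$ for every $T$, so
$$\mathbb E[\hat Z_1]\to\frac{\rho_0}{1-\rho_0}.\tag{12}$$

Representing $M$ as a Poisson variable with mean $NX$ gives $\mathbb E|M/N-X|\le\sqrt{\mathbb E[X]/N}$. Hence
$$\mathbb E[(M-K)^+]/N=\mathbb E[(X-\alpha w)^+]+o(1).$$
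By (8) and (12), $\Omega_K=1+\rho+w+\mathbb E[(X-\alpha w)^+]+o(1)$, which is the first claim.

**Step 5: The average AoI.** Number the admitted packets backward from time $0$, and let $I$ be the position of the $(\hat Z_1+1)$th packet with label $1$. This is the latest completed packet of UE $1$.

Since $\hat Z_1\ge V_1$ and both are integers, $\Pr(\hat Z_1\ne V_1)\le\mathbb E[\hat Z_1]-\mathbb E[V_1]$. By (12), this vanishes as $N\to\infty$ and then $T\to\infty$. In Step 2, $V_1$ converges jointly with the scaled positions of label $1$. It follows that $I/N$ converges in law to the stationary AoI of an M/M/1 queue with rates $1$ and $1/\rho_0$. Denote the mean of that AoI by $\Delta_{loc}$. It does not depend on $\alpha$.

Among all generated packets, the same packet has backward position $(M-K)^++I$, which is $O(N)$ in probability. The law of large numbers for $A$ gives
$$\Delta_1(0)-\frac{(M-K)^+}N-\frac IN\to0\quad\text{in probability}.$$

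It remains to check uniform integrability. The variable $\hat Z_1$ converges in law together with its mean, and $Z_1-\hat Z_1$ is bounded in $L^2$. Moreover,
$$\Delta_1(0)\le2(Z_1+1)+\sup_k(\Gamma_k-2k),$$
where the supremum has a fixed integrable law. We may therefore take expectations and obtain
$$\Delta_K=\Delta_{loc}+\mathbb E[(X-\alpha w)^+]+o(1).$$
Subtracting the case $\alpha=0$, which is FCFS, proves the second claim. ∎

## Appendix C: Proof for Theorem 3

**Upper bound.** Write $X=\tau_BE_1+\tau_DE_2$ with independent unit exponentials $E_1,E_2$. Let $\tau=(\tau_B+\tau_D)/2$ and $u=w/\tau$. Exchanging $E_1$ with $E_2$ and using convexity gives
$$\mathbb E[\max\{X,w\}]\ge\tau\,\mathbb E[\max\{E_1+E_2,u\}]=\tau\big(u+(2+u)e^{-u}\big)\ge\frac{\mathbb E[X]+w}{\kappa}.\tag{13}$$
Equality holds throughout when $\tau_B=\tau_D=w/u_*$. Thus $\Psi\ge\Omega_F/\kappa$ for every stable $p$, and Theorem 1 gives $R_N\le\kappa/(1-1/(2\sqrt N))$. The bound $R_N\le2$ follows from (5).

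**Matching example.** Fix $\rho\in(0,1)$ and choose the effective rates
$$\mu_h'=1/\rho,\qquad\mu_B'=\mu_D=N+u_*/w.$$
We must realize these rates at the offloading ratio that is optimal for FCFS. Define $p_0\in(0,1)$ and the physical rates by
$$\frac{p_0}{1-p_0}=\frac{\mu_B'(\mu_h'-1)^2}{\mu_h'(\mu_B'-N)^2},\qquad\mu_B=p_0\mu_B',\qquad\mu_h=(1-p_0)\mu_h'.$$
On the stable interval, the derivative
$$\frac{\partial\Omega_F}{\partial p}=\frac{\mu_B}{(\mu_B-pN)^2}-\frac{\mu_h}{(\mu_h-1+p)^2}$$
is increasing and vanishes at $p_0$. Hence $p_0$ minimizes $\Omega_F$.

At $p_0$, equality holds in (13). Applying Theorem 2 and letting $\alpha\uparrow1$ gives
$$\liminf_{N\to\infty}R_N\ge\frac{1+\rho+(1+2/u_*)w}{1+\rho+(1+2/u_*)w/\kappa}.$$
As $\rho\uparrow1$, we have $w\to\infty$, and the right side tends to $\kappa$.

**Average AoI.** Let $m=\inf_p\Omega_F$. For FCFS and for the windowed scheduler, (6) in steady state gives $|\Delta-\Omega|\le\sqrt{2\Omega}$. The function $x-\sqrt{2x}$ increases for $x\ge1/2$. Hence $\inf_p\Delta_F=m(1+o(1))$ as $m\to\infty$.

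By Theorem 1 and (13), every scheduler and every stable $p$ satisfy $\Delta\ge(1-o(1))m/\kappa$ as $N,m\to\infty$. This proves $\limsup R_\Delta\le\kappa$.

Finally, let $\rho\uparrow1$ and $\alpha\uparrow1$ sufficiently slowly with $N$ in the example above. Then $m\to\infty$ and $m/\Omega_K\to\kappa$. Since $\Delta_K/\Omega_K\to1$, we obtain $R_\Delta\to\kappa$. ∎

## Appendix D: Proof for Theorem 4

For $p=1$, the claim follows from (5). Assume that $p<1$ and $\bar Z<\infty$, and take the times $t_i$ from Appendix A. Let $D_n$ count the transmissions to UE $n$, and let $D=\sum_nD_n$.

Fix $T>0$. For $t\ge T$, let $\sigma$ be the smallest maximizer of $s-C_n(t-s,t]$ over $s\in[0,T]$, and let $v_T$ be the expected maximum. Then
$$L_n(t)\ge D_n(t-\sigma,t]-C_n(t-\sigma,t].$$
Without feedback, $\sigma$ is independent of $D_n$. Its law depends on neither $n$ nor $t$. Summing over $n$ gives
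$$\sum_n\mathbb E[L_n(t)]\ge Nv_T+\int\big(\mathbb E[D(t-s,t]]-Ns\big)\Pr(\sigma\in ds).$$
For every $s\le T$,
$$\int_T^{t_i+T}\mathbb E[D(t-s,t]]\,dt\ge s\,\mathbb E[D(T,t_i]]\ge s\big(Nt_i-\mathbb E[Z(t_i)]-NT\big).$$
The time average of $\sum_n\mathbb E[L_n]$ over $[T,t_i+T]$ is therefore at least $Nv_T-o(1)$. Since $Z\ge M^0+\sum_nL_n$, letting $T\to\infty$ yields
$$\Omega\ge1+\mathbb E[X]+\mathbb E\Big[\sup_{s\ge0}\big(s-C_1(0,s]\big)\Big].$$

Let $\theta>0$ solve $\theta=\nu(1-e^{-\theta})$. Then $\exp\{\theta(s-C_1(0,s])\}$ is a martingale that has no upward jumps and tends to zero. By optional stopping, the supremum above is exponential with rate $\theta$. Also,
$$\nu=\frac{\theta}{1-e^{-\theta}}\ge1+\frac\theta2,\qquad\text{so}\qquad\frac1\theta\ge\frac1{2(\nu-1)}=\frac{\rho+w}2.$$
Thus $\Omega\ge1+\mathbb E[X]+(\rho+w)/2$. Adding half of the inequality $\Omega\ge1+\rho+w$ from (5) gives $\frac32\Omega\ge\Omega_F$. ∎
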